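# Correction Cancels Noise: Optimal Rates for Federated Adaptive Optimization without Shared Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Adaptive Gradient Correction (FA-GC) adds a control variate to each stochastic gradient before it reaches a client's own Adam, SOAP, or Muon state. The known convergence theorem for this method shows no gain from more clients. For Adam it also requires bounded client gradients and sub-Gaussian noise, and it loses a logarithmic factor. We show that the correction cancels most of a client's own sampling noise, and we use this to remove these restrictions. Consider $S$ clients per round, $K$ local steps, and $T$ rounds, with every participant refreshing its control variate. For Adam and SOAP with any fixed $\beta_2$, the unchanged algorithm brings the expected gradient norm to $O((SKT)^{-1/4})$, assuming only smoothness and finite variance. For gradient normalization and Muon, a finite noise moment of order $p\in(1,2]$ gives $O((SKT)^{-(p-1)/(3p-2)})$. Both rates match known lower bounds in $S$, $K$, and $T$, and both allow arbitrary heterogeneity and partial participation. We also give a periodic refresh rule that keeps these rates with asymptotically the same communication per round as FedAvg.

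## I. Introduction

In federated learning (FL), clients take several steps on their own data between exchanges with a server [2]. When their data differ, these steps pull the local models apart. SCAFFOLD [3] counters this drift with stored gradient estimates. Following [1], we call such an estimate a tracker and its replacement a refresh. With trackers, local stochastic gradient descent (SGD) has a *linear speedup*: its leading error depends only on the total number of gradients computed by all clients.

Clients often use Adam [5], AMSGrad [6], SOAP [7], or Muon [8] in place of SGD. For these optimizers, Chen et al. [1] proposed FA-GC, which corrects each gradient before it enters the client's moment estimates. The moments stay on the client. The main theorem of [1] bounds the average squared gradient norm by $O(\sqrt{\log T/T})$ for the Adam family, under bounded client gradients and sub-Gaussian noise. It bounds the average gradient norm by $O(T^{-1/4})$ for normalization and Muon. Neither bound shows a speedup.

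This leaves two questions:

1. *Can adaptive clients reach the optimal stochastic rate without sharing their moments and without bounded gradients?*
2. *How much tracker communication does this rate require?*

**Key Challenges.** Server averaging reduces the noise of SGD because the SGD update is linear. An adaptive client applies a nonlinear map first, which can turn noise into a bias that averaging does not remove. We therefore need each client's momentum to be nearly as accurate as the average of all momenta. Adam adds a second difficulty. With a fixed $\beta_2$ and only finite variance, neither its denominator nor its step has a deterministic upper bound.

**Our Approach and Contributions.** We follow the total effect of one sample on all later momenta. The sample enters its client's momentum with a positive sign, and soon returns through the tracker with a negative sign. These contributions nearly cancel. What remains is mostly its $1/n$ share of the server tracker, where $n$ is the number of clients.

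- We show that full refresh reduces the leading momentum variance by a factor of $n$ (Lemma V.2).
- For Adam and SOAP, we prove the rate $O((SKT)^{-1/4})$ for every $\beta_2\in[0,1)$ under finite variance. The bound has no logarithm and no dimension factor (Theorem V.4(i)). If the global gradient is bounded, the squared norm decays as $O((SKT)^{-1/2})$ (Corollary V.5).
- For normalization and Muon, we prove the optimal rate under noise that may have infinite variance (Theorem V.4(ii)).
- We introduce periodic tracking, which keeps these rates while sending $2+o(1)$ model-sized vectors per participant and round. FA-GC sends between three and four.

## II. Related Works

**Drift correction and gradient tracking.** SCAFFOLD and its momentum version SCAFFOLD-M have a linear speedup under arbitrary heterogeneity and partial participation [3], [4]. Their updates are linear in the gradients. Under heavy-tailed noise, optimal decentralized rates are known for normalized gradient tracking [16] and clipped SGD [17]. In those methods every node communicates after every step.

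**Adaptive client optimizers.** Table I lists the closest speedup results. Each of them sends optimizer state to the server. An example in [15] shows that averaging locally orthogonalized noisy updates can give no speedup. FA-GC avoids this obstruction because the noise cancels before the nonlinear map. To our knowledge, Theorem V.4 is the first speedup for local Adam or SOAP with fixed $\beta_2$ under smoothness and finite variance alone. We also know of no earlier optimal heavy-tailed rate that allows local steps, partial participation, and arbitrary heterogeneity together.

*Table I. Linear speedup results for adaptive clients. All assume smoothness.*

| Result | Optimizer | Further conditions | State shared |
|---|---|---|---|
| FedAdamW [9] | Adam | bounded stochastic gradients, $\beta_1=0$ | block means of second moments |
| FedPAC [10] | SOAP and others | finite variance, preconditioner bounded above and below | preconditioners |
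| Cheng and Glasgow [11] | clipped Adam | identical clients, fourth moments, $\beta_2\to1$ | both moments |
| PAdaMFed [12], FedMuon [13] | normalization, Muon | finite variance | momentum |
| Zhang and Gao [14] | Muon | $p$-th moment, bounded heterogeneity, full participation | momentum |
| Theorem V.4(i) | Adam, SOAP | finite variance | none |
| Theorem V.4(ii) | normalization, Muon | $p$-th moment | none |

**Single-machine analyses.** Adam converges without bounded gradients when the noise is bounded or sub-Gaussian [19], and under a variance condition when $\beta_2\to1$ [20]. We borrow the preconditioner inequality of Guo et al. [18] and its use in [1] to absorb errors caused by movement. We also use the normalized descent argument of Cutkosky and Mehta [21]. The passage from a weighted gradient norm to the plain norm follows an idea from the analysis of AdaGrad [22].

## III. Background and Preliminaries

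**System model.** The goal is to minimize $f=n^{-1}\sum_{i=1}^n f_i$ over a finite-dimensional space. In round $t=0,\dots,T-1$, the server draws a uniform set $\mathcal S^t$ of $S$ clients. Write $s=S/n$. A selected client sets $x_i^{t,1}=x^t$ and, for $k=1,\dots,K$, computes

$$
\begin{aligned}
g_i^{t,k}&=\nabla f_i(x_i^{t,k})+\zeta_i^{t,k}, &
\widehat g_i^{t,k}&=g_i^{t,k}+\widetilde y_i^t-y_i^t,\\
m_i&\leftarrow\beta_1m_i+(1-\beta_1)\widehat g_i^{t,k}, &
x_i^{t,k+1}&=x_i^{t,k}-\eta\, d_i^{t,k}.
\end{aligned}\tag{1}
$$

Here $\zeta_i^{t,k}$ is the noise of the data sample, $y_i^t$ is the client's tracker, and $\widetilde y_i^t$ is its copy of the server tracker $y^t=n^{-1}\sum_jy_j^t$. The server sets $x^{t+1}=S^{-1}\sum_{i\in\mathcal S^t}x_i^{t,K+1}$. As in the main theorem of [1], moments start at zero, persist across rounds, and have no initialization bias correction.

**Adaptive client updates.** Updates are measured in a norm $\|\cdot\|_{\rm pr}$ and gradients in its dual $\|\cdot\|_*$. The Euclidean (Frobenius) norm is $\|\cdot\|_2$, and $\kappa$ satisfies $\|\cdot\|_*\le\kappa\|\cdot\|_2$. We treat two classes of directions.

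A *preconditioned* method uses Euclidean norms and $d=Dm$. The matrix $D$ is symmetric, is computed from the history so far, and satisfies

$$
(\epsilon+\sqrt V)^{-1}I\preceq D\preceq\epsilon^{-1}I,\qquad
V\leftarrow\beta_2V+(1-\beta_2)\|\widehat g\|_2^2. \tag{2}
$$

Adam has $D=\operatorname{diag}((\sqrt v+\epsilon)^{-1})$, where $v$ is the moving average of the squared coordinates of $\widehat g$. The entries of $v$ are nonnegative and sum to $V$, so (2) holds. SOAP applies the same rule in an orthonormal basis. It satisfies (2) under any basis changes that keep $v$ nonnegative and do not increase its sum. This includes the round-frozen variant of [1]. AMSGrad replaces $v$ by its running maximum and is treated separately.

A *normalized* method has, for some $\mu\in(0,1]$,

$$
\|d\|_{\rm pr}\le1,\qquad \langle m,d\rangle\ge\mu\|m\|_*. \tag{3}
$$

Gradient normalization has $\mu=\kappa=1$. For matrices with smaller dimension $r$, Muon uses the spectral and nuclear norms, so $\kappa=\sqrt r$. Exact Muon has $\mu=1$. The finite-step variant in [1] has $\mu=r^{-1/2}$, because it maps each singular value $z$ of $m/\|m\|_2$ into $[z,1]$.

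**Random tracking.** In FA-GC, $\widetilde y_i^t=y^t$. A uniform subset of $\widetilde S\ge1$ participants refreshes at the end of the round by setting $y_i^{t+1}=K^{-1}\sum_kg_i^{t,k}$. We call this rule random tracking and write $\theta=\widetilde S/S$. *Full refresh* is the case $\theta=1$.

## IV. Cancelling Noise Before Adaptation

### A. Motivation and Challenges

**Why Does Correction Reduce Noise?** Let $a=1-\beta_1$. Take $K=1$, $\widetilde S=S=n$, and zero initial trackers. Write $\bar\zeta^t$ for the average noise in round $t$. The corrected gradient contains the noise $\zeta_i^t-\zeta_i^{t-1}+\bar\zeta^{t-1}$, so the momentum contains

$$
a\zeta_i^t-a^2\sum_{l<t}\beta_1^{t-1-l}\zeta_i^l+a\sum_{l<t}\beta_1^{t-1-l}\bar\zeta^l .
$$

If each noise has variance $\sigma^2$, this sum has variance $O((a^2+a/n)\sigma^2)$. Uncorrected momentum has variance about $a\sigma^2/2$. An appendix remark in [1] computes the first of these coefficients. The proof there bounds the direct and tracker contributions separately, which loses the cancellation.

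**Why Skipping Refreshes Is Costly.** A sample from a round without a refresh is never subtracted, and a sample in a long-lived tracker is subtracted several times. Random tracking therefore brings back a variance of order $a\sigma^2(1-\theta)/\theta$. To save messages without this loss, each sample should be subtracted with total weight exactly one.

### B. Gradient Correction with Periodic Tracking

**Periodic tracking.** Fix an integer $R\ge1$. Each client divides its own participations into consecutive blocks of $R$.

1. In the first round of a block, it downloads $y^t$ and keeps it as $\widetilde y_i$ for the whole block.
2. In each round of the block, it trains by (1).
3. After the last round, it replaces $y_i$ by the average of the $RK$ raw gradients of the block and uploads the change.

For $R=1$ this is FA-GC with full refresh. To treat both rules together, set $R=1$ under random tracking and $\theta=1$ under periodic tracking. Define

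$$
\tau=\frac R{\theta s},\qquad S_{\rm eff}=\frac{\theta S}{1+n(1-\theta)}. \tag{4}
$$

Thus $\tau$ is the mean number of rounds between refreshes of one tracker. Under full refresh or periodic tracking, $S_{\rm eff}=S$.

*Remark IV.1 (Relation to FedMuon).* FedMuon [13] exchanges momenta and uses them as control variates. In the special case of Section IV-A, its corrected momentum equals that of FA-GC. In general the methods differ.

**Communication and stored state.** After initialization, periodic tracking sends at most $2ST(1+1/R)+n$ vectors. FedAvg sends $2ST$, and random tracking sends $(3S+\widetilde S)T$. Periodic tracking stores two more vectors per client: the copy $\widetilde y_i$ and a running sum.

## V. Convergence Analysis

**Norms.** For a quantity $X_i^{t,k}$ attached to each local step, let

$$
[X]_q=\Big(\frac1{SKT}\,\mathbb E\sum_{t<T}\sum_{i\in\mathcal S^t}\sum_{k=1}^K\|X_i^{t,k}\|^q\Big)^{1/q},
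$$

using $\|\cdot\|_*$ for gradients and $\|\cdot\|_{\rm pr}$ for updates. The symbol $\nabla$ alone denotes the quantity equal to $\nabla f(x^t)$ throughout round $t$. Our stationarity measure is

$$\mathcal G_{q,T}=[\nabla]_q^q=\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|_*^q .$$

Set $b=1-\beta_2$, $\alpha=K\eta$, $\gamma=sKa$, and $U=[d]_2$. The letters $C$, $C_0$, and $c_0$ denote absolute constants, and $C$ may change between occurrences.

**Assumption V.1 (Smoothness, sampling, and noise).**

*Smoothness.* For some $L,\Delta>0$, every client satisfies $\|\nabla f_i(x)-\nabla f_i(x')\|_*\le L\|x-x'\|_{\rm pr}$, and $f(x^0)-\inf f\le\Delta$.

*Sampling.* The training and refresh sets are independent across rounds. Their whole sequence, called the *schedule*, is independent of the data samples and the initial trackers.

*Noise.* Order the samples by round, then local step, then client. Given the schedule, the initial trackers, and all earlier samples, each noise has mean zero and $\mathbb E\|\zeta_i^{t,k}\|_2^p\le\sigma^p$, where $p\in(1,2]$. The initial errors

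$$\omega_q=\Big(\frac1n\sum_i\mathbb E\|y_i^0-\nabla f_i(x^0)\|_*^q\Big)^{1/q}$$

are finite for $q\le p$.

For $p=2$, this is the basic assumption of [1], without the additional conditions imposed there on the Adam family. Write $p'=p/(p-1)$ and $\bar\sigma=\kappa\sigma$. The *momentum noise* $e$ is the momentum obtained by feeding $\zeta$, in place of $g$, into the tracker and momentum recursions with zero initial trackers. The two lemmas below hold under Assumption V.1 for both tracking rules.

**Lemma V.2 (Noise cancellation, proof in Appendix D).** For every $a\in(0,1]$, we have $[e]_p\le C\bar\sigma\nu^{1/p'}$, where

$$
\nu=\frac a\theta\Big(1-\theta+\frac1n\Big)+RKa^2=\frac{\gamma}{S_{\rm eff}K}+\frac{R\gamma^2}{s^2K}.
$$

**Lemma V.3 (Momentum error, proof in Appendix D).** There is $C_0\ge1$ such that, if $0<\gamma\le1/\tau$ and $q\in\{1,2\}$, then

$$
[m-\nabla]_q\le[e]_q+4\omega_q\Big(\frac\tau T\Big)^{1/q}+3\sqrt{\frac{L\Delta}{\gamma T}}+\frac{C_0L\alpha U}{\gamma}.
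$$

**Theorem V.4 (proof in Appendix C).** Let Assumption V.1 hold, with either tracking rule and any $T\ge1$. Define

$$
\rho_T=\Big(\frac{L\Delta\bar\sigma^{p'}}{S_{\rm eff}KT}\Big)^{\frac1{p'+2}}
+\Big(\frac{RL^2\Delta^2\bar\sigma^{p'}}{s^2KT^2}\Big)^{\frac1{p'+4}}
+\sqrt{\frac{\tau L\Delta}{T}}, \tag{5}
$$

and choose $\beta_1$ so that $\gamma=L\Delta/(T\rho_T^2)$.

(i) Let $p=2$ and $\mathcal E_T=\rho_T+\omega_2\sqrt{\tau/T}$. For any $\beta_2\in[0,1)$ and $\epsilon>0$, take $\alpha=c_0\epsilon\gamma/L$ with $c_0=1/(4C_0)$. Then Adam, SOAP, and every other method satisfying (2) obey

$$
\mathcal G_{1,T}\le C\sqrt{1+\frac\sigma\epsilon}\;\mathcal E_T+\frac{C\,\mathcal E_T^2}{\epsilon\sqrt{1-\beta_2}}. \tag{6}
$$

(ii) Let $p\in(1,2]$ and take $\alpha=\Delta/(T\rho_T)$. Then normalization, Muon, and every other method satisfying (3) obey

$$
\mathcal G_{1,T}\le\frac C\mu\Big(\rho_T+\frac{\tau\omega_1}T\Big). \tag{7}
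$$

Suppose $\sigma>0$, and use full refresh or periodic tracking with $R=o(T^{p/(3p-2)})$. For finite variance, this allows any $R=o(\sqrt T)$. As $T$ grows with the other parameters fixed, the first term of (5) dominates. The two bounds become

$$
C\sqrt{1+\frac\sigma\epsilon}\Big(\frac{L\Delta\sigma^2}{SKT}\Big)^{1/4}
\qquad\text{and}\qquad
\frac C\mu\Big(\frac{L\Delta\bar\sigma^{p'}}{SKT}\Big)^{\frac{p-1}{3p-2}}. \tag{8}
$$

For comparison, the noise estimate in [1] corresponds to replacing $S_{\rm eff}$ by $\theta S/n$. Under full refresh, Lemma V.2 thus saves a factor of $n$ in the leading number of rounds.

**Optimality.** Arjevani et al. [23] prove the following for $\varepsilon$ below a constant multiple of $\sqrt{L\Delta}$ and sufficiently large dimension. Every randomized algorithm needs $\Omega(L\Delta\sigma^2\varepsilon^{-4})$ stochastic gradients of variance $\sigma^2$, in the worst case, to reach $\mathbb E\|\nabla f\|_2\le\varepsilon$. A run with identical clients and zero initial trackers uses $SKT$ gradients. For $p=2$, (8) is therefore optimal up to an absolute constant for normalization, and up to $C\sqrt{1+\sigma/\epsilon}$ for Adam and SOAP. For $p<2$, the normalization bound matches the lower bound $\Omega(L\Delta\sigma^{p'}\varepsilon^{-(p'+2)})$ for zero-respecting algorithms [24].

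The next corollary uses the squared norm, which is the measure in [1].

**Corollary V.5 (Squared gradient norm, proof in Appendix C).** In Theorem V.4(i), suppose also that $\|\nabla f\|_2\le G$ everywhere. Then

$$
\mathcal G_{2,T}\le C\Big(1+\frac{\sigma+G}\epsilon\Big)\mathcal E_T^2+C\sigma^2e^{-b/(4\gamma\tau)}.
$$

For fixed $R$, the last term is exponentially small in $\sqrt T$, and the rate is $O((S_{\rm eff}KT)^{-1/2})$. This removes the logarithm of [1] for every $\widetilde S$, as well as its dimension factor for SOAP. Client gradients may be unbounded, and the noise needs only finite variance.

**Corollary V.6 (AMSGrad, proof in Appendix C).** Run AMSGrad in the setting of Theorem V.4(i), with $\sigma>0$ and fixed $R$. Let $H_T$ be the expected largest magnitude of a coordinate of any noise or initial tracker error in the run. For all sufficiently large $T$,

$$
\mathcal G_{1,T}\le C\Big(1+\frac{H_T+\sqrt{L\Delta}}\epsilon\Big)^{1/2}\rho_T .
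$$

Suppose also that $\|\nabla f\|_2\le G$, and that $H$ bounds all coordinates of the raw gradients and initial trackers with probability at least $1-1/T$. Then $\mathcal G_{2,T}\le C(1+H/\epsilon)\mathcal E_T^2+G^2/T$.

Sub-Gaussian noise gives $H_T=O(\sqrt{\log T})$, and the assumptions of [1] give $H=O(\sqrt{\log T})$. AMSGrad therefore gains the speedup but keeps the logarithm.

**Scope of the Guarantees.** As in [1], $\beta_1$ tends to one with the horizon, and the Adam bounds worsen as $\epsilon\to0$. We claim optimality only for the leading term. The lower-order terms can exceed those of the nonadaptive SCAFFOLD-M. For random tracking with $\widetilde S<S$, we do not prove that the iterates must suffer the loss expressed by $S_{\rm eff}$.

### A. Proof Sketch

**Step 1: Follow one sample.** Given the schedule, each momentum is a fixed linear combination of raw gradients. The average noise energy is controlled by the sum of the squared coefficients of a sample. The cancellation makes this sum $O(\nu)$.

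**Step 2: Charge staleness to movement.** Trackers are about $\tau$ rounds old, and momenta remember about $1/\gamma$ rounds. The resulting error is $O(L\alpha U/\gamma)$, whatever the heterogeneity.

**Step 3: Descend.** Normalized methods have $U\le1$. For preconditioned methods, the descent inequality contains a gain $\epsilon U^2$ that absorbs the error from Step 2. This bounds the average of $\langle\nabla f,D\nabla f\rangle$.

**Step 4: Remove the preconditioner.** We bound the mean of Adam's denominator in terms of $\sigma$ and $\mathcal G_{1,T}$ itself. The result is a quadratic inequality for $\mathcal G_{1,T}$. No maximum over the run is taken, so no tail assumption is needed.

## VI. Conclusion and Future Works

Reusing training gradients in the trackers makes each client's momentum, to leading order, as accurate as a shared one. This gives FA-GC the optimal dependence on clients, local steps, and rounds under weaker assumptions than before. Periodic tracking keeps the cancellation while making tracker messages a vanishing fraction of the traffic. Open problems include the best dependence on $\epsilon$, sharper lower-order terms, and an experimental study of periodic tracking.

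---

## Appendix A. Proof Roadmap and Setup

Appendix B states the core bounds. Appendix C derives the main results from them, and Appendix D proves all the lemmas.

**Steps and weights.** A step is a triple $u=(t,i,k)$ with $i\in\mathcal S^t$. We write $x_u$, $g_u$, $m_u$, and so on, with moments taken after their update. Labelling the selected clients by rank makes the set of steps nonrandom. We continue the schedule beyond round $T$ when bounding sums of weights, which can only enlarge those sums.

The schedule determines four nonnegative matrices indexed by steps.

- $\mathsf E_{uw}=a\beta_1^l$ if $u$ and $w$ belong to the same client and $u$ comes $l\ge0$ steps after $w$ in that client's sequence. Otherwise $\mathsf E_{uw}=0$.
- $\mathsf F$ is defined in the same way with $b$ and $\beta_2$.
- $\mathsf A_{uw}$ is the coefficient of $g_w$ in the tracker $y_i^t$ used at $u$.
- $\mathsf B_{uw}$ is the coefficient of $g_w$ in the copy $\widetilde y_i^t$ used at $u$.

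Thus $m=\mathsf E\widehat g$ and $V=\mathsf F\|\widehat g\|_2^2$. All row sums are at most one. For each of these matrices $\mathsf M$ and $q\ge1$, Jensen's inequality gives

$$
\sum_u\|(\mathsf MX)_u\|^q\le\sum_w\Big(\sum_u\mathsf M_{uw}\Big)\|X_w\|^q. \tag{9}
$$

The column sums of $\mathsf E$ and $\mathsf F$ are also at most one, so neither increases $[\cdot]_q$.

**Decomposition.** Let $j(w)$ be the client of step $w$. Let $\mathsf A^0_{uj}$ and $\mathsf B^0_{uj}$ be the coefficients of $y_j^0$ in the tracker and in the copy used at $u$. For $u$ in round $t$, define

$$
\begin{aligned}
\chi_u&=((\mathsf I-\mathsf A+\mathsf B)\zeta)_u,\\
\iota_u&=\sum_j(\mathsf B^0-\mathsf A^0)_{uj}\,(y_j^0-\nabla f_j(x^0)),\\
\delta_u&=\sum_w(\mathsf I-\mathsf A+\mathsf B)_{uw}\big(\nabla f_{j(w)}(x_w)-\nabla f_{j(w)}(x^t)\big)\\
&\quad+\sum_j(\mathsf B^0-\mathsf A^0)_{uj}\big(\nabla f_j(x^0)-\nabla f_j(x^t)\big).
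\end{aligned}
$$

The tracker puts total weight one on its own client, and the copy puts weight $1/n$ on each client. Hence the gradients at $x^t$ subtracted in $\delta_u$ add up to $\nabla f(x^t)$. It follows that

$$
\widehat g=\nabla+\chi+\iota+\delta,\qquad e=\mathsf E\chi,\qquad
m-\nabla=e+\mathsf E\iota+\mathsf E\delta+(\mathsf E\nabla-\nabla). \tag{10}
$$

**Probability conventions.** Let $\mathcal H^t$ be generated by all data samples, the initial trackers, the schedule before round $t$, and $\mathcal S^t$. It determines local training through round $t$. Given $\mathcal H^t$, the refresh subset of round $t$ is still uniform and the later schedule is unchanged in law. If $X_i$ is computed before round $t$, then

$$
\mathbb E\,\frac1S\sum_{i\in\mathcal S^t}X_i=\frac1n\sum_i\mathbb EX_i. \tag{11}
$$

We use the vector form of the von Bahr–Esseen inequality (see [25]). For Euclidean martingale differences $X_w$ and $1\le p\le2$,

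$$
\mathbb E\Big\|\sum_wX_w\Big\|_2^p\le2\sum_w\mathbb E\|X_w\|_2^p. \tag{12}
$$

## Appendix B. Core Lemmas and Descent Bounds

The first lemma counts how often a sample is reused. Set

$$A_w=\sum_u\mathsf A_{uw},\qquad B_{iw}=\sum_{u:\,j(u)=i}\mathsf B_{uw}.$$

**Lemma B.1 (Reuse of a sample).** For a step $w$ in round $t$ and any client $i$, conditionally on $\mathcal H^t$,

$$
\mathbb EA_w=1,\quad \mathbb E(A_w-1)^2=\frac{2(1-\theta)}\theta,\quad
\mathbb EB_{iw}\le\frac3n,\quad \mathbb EB_{iw}^2\le\frac{15}{\theta n^2}.
$$

Moreover, $[\iota]_q\le4\omega_q(\tau/T)^{1/q}$ for $q\in\{1,2\}$.

Next consider the tracker and the copy that client $i$ would use if selected in round $t$. For $1\le l\le t$, let $W_{i,l}^t\in[0,2]$ be their combined weight on rounds up to $t-l$. Initial trackers count as round zero. For $l>t$, set $W^t_{i,l}=0$.

**Lemma B.2 (Staleness).** Given the data samples, the initial trackers, and the schedule through round $t-l$, the mean of $W_{i,l}^t$ is at most $Ce^{-l/(4\tau)}$. Moreover, $[\delta]_2\le CL\tau\alpha U$.

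**Lemma B.3 (Weighted descent).** Use the setting and parameters of Theorem V.4(i), but assume only that $D_u$ is symmetric with $0\preceq D_u\preceq\epsilon^{-1}I$. Let $Q=[\langle\nabla,D\nabla\rangle]_1$. Then

$$
\epsilon Q+\epsilon^2U^2+[m-\nabla]_2^2+[\iota]_2^2\le C\mathcal E_T^2,\qquad
[\delta]_2\le C\gamma\tau\mathcal E_T,
$$

and $\mathbb E\max_{t<T}\|\nabla f(x^t)\|_2^2\le C\gamma T\mathcal E_T^2$.

We also record two direct consequences of the setup. First, smoothness gives $\|\nabla f(x)\|_*^2\le2L(f(x)-\inf f)$. Together with convexity of the squared norm, it also gives

$$
f(x^{t+1})\le f(x^t)-\frac\alpha{SK}\sum_{u\text{ in round }t}\Big(\langle\nabla_u,d_u\rangle-\frac{L\alpha}2\|d_u\|_{\rm pr}^2\Big). \tag{13}
$$

Second, let $\gamma=L\Delta/(T\rho_T^2)$. The third term of (5) gives $\gamma\le1/\tau$, so $Ka\le1$ and the choice of $\beta_1$ is valid. The first two terms give

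$$
\bar\sigma^{p'}\nu=\frac{L\Delta\bar\sigma^{p'}}{S_{\rm eff}KT\rho_T^2}+\frac{RL^2\Delta^2\bar\sigma^{p'}}{s^2KT^2\rho_T^4}\le2\rho_T^{p'}.
$$

Lemmas V.2 and V.3 then show, for $q\in\{1,2\}$ with $q\le p$, that

$$
[m-\nabla]_q\le C\rho_T+4\omega_q(\tau/T)^{1/q}+C_0L\alpha U/\gamma. \tag{14}
$$

## Appendix C. Proofs of the Main Convergence Results

### A. Proof of Theorem V.4

**Step 1: Bound the mean denominator.** For part (i), consider any array $Z$. Jensen's inequality and (9) give

$$\big[\sqrt{\mathsf F\|Z\|_2^2}\big]_1\le[Z]_2 .$$

Each column of $\mathsf F$ satisfies $\sum_u\sqrt{\mathsf F_{uw}}\le\sqrt b/(1-\sqrt{1-b})\le2/\sqrt b$. Subadditivity of the square root therefore also gives

$$\big[\sqrt{\mathsf F\|Z\|_2^2}\big]_1\le2[Z]_1/\sqrt b .$$

The quantity $\sqrt{V_u}$ is a weighted Euclidean norm of the past inputs $\widehat g_w$, so we may split it along (10). Apply the second estimate to $\nabla$ and the first to $\chi$, $\iota$, and $\delta$. The absolute weights in $\chi_u$ sum to at most three, so conditioning on the schedule gives $[\chi]_2\le3\sigma$. Lemma B.3 and $\gamma\tau\le1$ now yield

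$$
[\sqrt V]_1\le2\mathcal G_{1,T}/\sqrt b+3\sigma+C\mathcal E_T .
$$

**Step 2: Remove the preconditioner.** By (2),

$$
\|\nabla_u\|_2^2\le(\epsilon+\sqrt{V_u})\,\langle\nabla_u,D_u\nabla_u\rangle. \tag{15}
$$

Take square roots, average, and apply Cauchy–Schwarz:

$$
\mathcal G_{1,T}^2\le Q\,(\epsilon+[\sqrt V]_1)
\le\frac{C\mathcal E_T^2}\epsilon\Big(\epsilon+\sigma+\mathcal E_T+\frac{\mathcal G_{1,T}}{\sqrt b}\Big).
$$

Lemma B.3 shows that $\mathcal G_{1,T}$ is finite. Solving the quadratic inequality gives

$$
\mathcal G_{1,T}\le C\Big(\sqrt{1+\sigma/\epsilon}\;\mathcal E_T+\frac{\mathcal E_T^{3/2}}{\sqrt\epsilon}+\frac{\mathcal E_T^2}{\epsilon\sqrt b}\Big).
$$

The middle term is the geometric mean of $\mathcal E_T$ and $\mathcal E_T^2/\epsilon$, so the other two terms bound it. This proves (6).

**Step 3: Normalized methods.** For part (ii), condition (3) gives $U\le1$ and

$$\langle\nabla_u,d_u\rangle\ge\mu\|m_u\|_*-\|m_u-\nabla_u\|_*\ge\mu\|\nabla_u\|_*-2\|m_u-\nabla_u\|_* .$$

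Summing (13) over rounds yields

$$
\mu\,\mathcal G_{1,T}\le\frac\Delta{\alpha T}+\frac{L\alpha}2+2[m-\nabla]_1 .
$$

The chosen parameters satisfy $\Delta/(\alpha T)=L\alpha/\gamma=\rho_T$ and $\gamma\le1$. Inserting (14) with $q=1$ proves (7). ∎

### B. Proof of Corollary V.5

We compare the current gradient with an earlier one, which is fixed before the recent noise is drawn. Let $l=\lceil1/\gamma\rceil$ and $t_-=\max\{0,t-2l\}$. The matrix $\mathsf M=\mathsf F(\mathsf I+\mathsf A+\mathsf B)$ has row sums at most three. For $u$ in round $t$, Cauchy–Schwarz gives

$$
(\mathsf F\|\chi\|_2^2)_u\le3\sum_w\mathsf M_{uw}\|\zeta_w\|_2^2=Y_u^{\rm new}+Y_u^{\rm old},
$$

where $Y_u^{\rm new}$ contains the terms from rounds $t_-$ and later. Put $Y_u=Y_u^{\rm old}+(\mathsf F\|\iota+\delta\|_2^2)_u$, so that $V_u\le3(G^2+Y_u^{\rm new}+Y_u)$.

If $Y_u>G^2$, then $\|\nabla_u\|_2^2\le Y_u$. If $Y_u\le G^2$ and $Y_u^{\rm new}\le72\sigma^2$, we use (15). On every outcome, therefore,

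$$
\|\nabla_u\|_2^2\le C(\epsilon+\sigma+G)\langle\nabla_u,D_u\nabla_u\rangle+Y_u
+\|\nabla_u\|_2^2\,\mathbf 1\{Y_u^{\rm new}>72\sigma^2\}. \tag{16}
$$

**Step 1: Recent noise.** Condition on the schedule, the initial trackers, and the samples before round $t_-$. This fixes $x^{t_-}$, and $Y_u^{\rm new}$ has conditional mean at most $9\sigma^2$. The event in (16) thus has conditional probability at most $1/8$.

Let $\Gamma_t=\mathbb E\|\nabla f(x^t)-\nabla f(x^{t_-})\|_2^2$. The last term of (16) has mean at most

$$
2\Gamma_t+\tfrac14\mathbb E\|\nabla f(x^{t_-})\|_2^2\le\tfrac52\Gamma_t+\tfrac12\mathbb E\|\nabla f(x^t)\|_2^2 .
$$

Each difference $x^t-x^{t_-}$ is a sum of at most $2l$ server steps, and $l\le2/\gamma$. Hence $T^{-1}\sum_t\Gamma_t\le4l^2L^2\alpha^2U^2\le C\mathcal E_T^2$.

**Step 2: Old noise.** We bound the weight that row $u$ of $\mathsf M$ puts on rounds before $t-2l$. Split it according to the intermediate step $u'$ in the product defining $\mathsf M$.

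The steps $u'$ before round $t-l$ have expected total $\mathsf F$-weight at most $(1-sb)^l$, because each later participation multiplies their weight by $\beta_2^K\le1-b$. They contribute at most $3(1-sb)^l$ in expectation.

A step $u'$ of client $i$ in round $t'\ge t-l$ contributes at most $\mathsf F_{uu'}W_{i,l}^{t'}$. By (9), (11), and Lemma B.2, the total of these contributions averages to at most $Ce^{-l/(4\tau)}$.

Since $s\ge1/\tau$, conditioning on the schedule gives $[Y^{\rm old}]_1\le C\sigma^2e^{-bl/(4\tau)}$.

**Step 3: Combine.** Average (16) and apply Lemma B.3 to $Q$, $\iota$, and $\delta$. Subtracting $\mathcal G_{2,T}/2$ from both sides proves the claim. ∎

### C. Proof of Corollary V.6

Lemma B.3 applies to AMSGrad, and (15) holds with $\sqrt{V_u}$ replaced by $\max_w\|\widehat g_w\|_\infty$. The absolute weights in $\chi_w+\iota_w$ sum to at most three. Also $\mathbb E\max_w\|\delta_w\|_2\le\sqrt{SKT}\,[\delta]_2$. By (10),

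$$
\mathbb E\max_w\|\widehat g_w\|_\infty\le3H_T+C\mathcal E_T\sqrt{\gamma T}+C\gamma\tau\mathcal E_T\sqrt{SKT}.
$$

As $T\to\infty$, we have $\mathcal E_T\sqrt{\gamma T}\to\sqrt{L\Delta}$, and the last term is $O(T^{-1/4})$. The Cauchy–Schwarz step after (15) gives the first claim.

On the event in the second claim, $\max_w\|\widehat g_w\|_\infty\le3H$, so (15) bounds the contribution to $\mathcal G_{2,T}$ by $(\epsilon+3H)Q$. The complement contributes at most $G^2/T$. ∎

## Appendix D. Proofs of the Core Lemmas and Descent Bounds

### A. Proof of Lemma B.1: reuse of a sample

Fix one version of the tracker of client $j$. Its lifetime runs from the round after its creation through the round of the next refresh. For an initial tracker, it starts in round zero. The creation time is a stopping time, so the later rounds are independent of the history up to that time. Let $N_i$ count the participations of client $i$ during the lifetime. Under periodic tracking, $N_j=R$. Under random tracking, $N_j$ is geometric on $\{1,2,\dots\}$ with parameter $\theta$.

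Call a round *marked* if $j$ refreshes in it (random tracking) or trains in it (periodic tracking). A round is marked with probability $\theta s$, and the lifetime ends at the $R$-th marked round. Among the rounds that are marked or include client $i$, each is marked with probability at least $\theta/2$. Thus $N_i$ is stochastically dominated by a sum of $R$ geometric variables with parameter $\theta/2$. This gives $\mathbb EN_i\le2R/\theta$ and $\mathbb EN_i^2\le8R^2/\theta^2$.

Client $i$ downloads at most $\lceil N_i/R\rceil$ copies during the lifetime and uses each for $R$ rounds. Let $N_i'$ be the number of rounds in which its copy contains this version. Then $N_i'\le N_i+R$, so

$$
\mathbb EN_i'\le3R/\theta,\qquad \mathbb E(N_i')^2\le15R^2/\theta^2 .
$$

Now let $j=j(w)$, and let $J$ indicate that $g_w$ enters a tracker. Given $\mathcal H^t$, the variable $J$ is Bernoulli with mean $\theta$ and is independent of later rounds. When $J=1$, the gradient enters exactly one version, with coefficient $1/(RK)$. Each round has $K$ steps, so

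$$
A_w=JN_j/R,\qquad B_{iw}=JN_i'/(nR).
$$

In particular, $\mathbb EA_w=1$ and $\mathbb EA_w^2=(2-\theta)/\theta$. The four moment statements follow.

The initial tracker $y_j^0$ has total weight $KN_j$ in $\mathsf A^0$ and $(K/n)\sum_iN_i'$ in $\mathsf B^0$. The means of these weights are at most $KR/\theta$ and $3KR/\theta$, and the weights are independent of $y_j^0$. Jensen's inequality, as in (9), gives

$$
[\iota]_q\le(1+3^{1/q})\Big(\frac{nKR}{\theta SKT}\Big)^{1/q}\omega_q\le4\omega_q(\tau/T)^{1/q}. \qquad∎
$$

### B. Proof of Lemma V.2: noise cancellation

Write $\mathsf C=\mathsf E(\mathsf I-\mathsf A+\mathsf B)$, so that $e=\mathsf C\zeta$. A single subscript on a matrix denotes a column, and $|\cdot|$ denotes the $\ell_2$ norm of a column over the infinite schedule.

**Step 1: Nearby columns almost coincide.** We have $|\mathsf E_w|^2=a/(2-a)\le a$. Columns of different clients are orthogonal. If $u$ comes $l$ steps after $w$ on the same client, their inner product is $\beta_1^la/(2-a)$. Hence

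$$
|\mathsf E_w-\mathsf E_u|^2=\frac{2a}{2-a}(1-\beta_1^l)\le2la^2. \tag{17}
$$

**Step 2: Cancel the client's own contribution.** Suppose that $g_w$ enters a tracker. The first $RK$ steps $u$ that use this tracker have weights $\mathsf A_{uw}$ summing to one. They come at most $2RK$ client steps after $w$. The remaining uses have total weight $A_w-1\ge0$. By (17) and the triangle inequality,

$$
\Big|\mathsf E_w-\sum_u\mathsf A_{uw}\mathsf E_u\Big|\le2a\sqrt{RK}+\sqrt a\,|A_w-1| .
$$

If $g_w$ enters no tracker, then $A_w=0$ and the same bound holds.

**Step 3: Add the shared contribution.** The triangle inequality within each client and orthogonality across clients give $|\sum_u\mathsf B_{uw}\mathsf E_u|^2\le a\sum_iB_{iw}^2$. Lemma B.1 now yields

$$
\mathbb E|\mathsf C_w|^2\le3\Big(4RKa^2+\frac{2a(1-\theta)}\theta+\frac{15a}{\theta n}\Big)\le45\nu. \tag{18}
$$

**Step 4: Pass from coefficients to noise.** Given the schedule, $\mathsf C$ is deterministic and the noises are martingale differences. Let $N=SKT$, and restrict all sums to steps before round $T$. By (12) and Hölder's inequality,

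$$
[e]_p^p\le\frac{2\bar\sigma^p}N\,\mathbb E\sum_{u,w}|\mathsf C_{uw}|^p
\le2\bar\sigma^p\Big(\frac1N\mathbb E\sum_{u,w}|\mathsf C_{uw}|\Big)^{2-p}\Big(\frac1N\mathbb E\sum_{u,w}\mathsf C_{uw}^2\Big)^{p-1}.
$$

The absolute row sums of $\mathsf C$ are at most three, which bounds the first bracket. By (18), the second bracket is at most $45\nu$. Taking $p$-th roots proves the lemma. ∎

### C. Proof of Lemma B.2: staleness

**Step 1: Old gradients have little weight.** Put $l'=\lfloor(l-1)/2\rfloor$. Consider the two windows of rounds

$$I_1=\{t-2l',\dots,t-l'-1\},\qquad I_2=\{t-l',\dots,t-1\}.$$

Both lie after round $t-l$. Call a client *idle* in a window if it never refreshes there (random tracking) or trains fewer than $2R$ times there (periodic tracking). A client that is not idle builds a tracker entirely from gradients in that window.

If $i$ is not idle in $I_2$, its own tracker contributes nothing to $W_{i,l}^t$. Its copy was also downloaded after $I_1$ ended, so only clients idle in $I_1$ can contribute through the copy. Therefore

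$$
W_{i,l}^t\le2\cdot\mathbf 1\{i\text{ idle in }I_2\}+\frac1n\sum_j\mathbf 1\{j\text{ idle in }I_1\}.
$$

The right side depends only on the schedule after round $t-l$. Under random tracking, a client is idle with probability $(1-1/\tau)^{l'}$. Under periodic tracking, its number of participations $Z$ is binomial with parameters $l'$ and $s$, and

$$
\mathbb P(Z<2R)\le e^2\,\mathbb Ee^{-Z/R}=e^2\big(1-s(1-e^{-1/R})\big)^{l'}\le e^{2-l'/(2\tau)}.
$$

Since $l'\ge l/2-1$ and $\tau\ge1$, the first claim follows.

**Step 2: Charge the error to movement.** Let $z_u=\|x_u-x^t\|_{\rm pr}$ for $u$ in round $t$. Let $\pi^t=\|x^{t+1}-x^t\|_{\rm pr}$ and $\Pi_t=(\mathbb E(\pi^t)^2)^{1/2}$. Cauchy–Schwarz applied to (1) gives

$$
[z]_2\le\alpha U,\qquad \frac1T\sum_{t<T}\Pi_t^2\le\alpha^2U^2. \tag{19}
$$

Connect each $x_w$ to the server model of its round, and then follow the server models to $x^t$. For $u=(t,i,k)$, smoothness gives

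$$
\|\delta_u\|_*\le L\,((\mathsf I+\mathsf A+\mathsf B)z)_u+L\sum_{l=1}^tW_{i,l}^t\,\pi^{t-l}.
$$

If $w$ is in round $t'$, then $z_w$ is $\mathcal H^{t'}$-measurable. So (9) and Lemma B.1 bound the $[\cdot]_2$ norm of the first term by $4L\alpha U$.

The step $\pi^{t-l}$ is fixed by the conditioning in the first claim. Since $W^2\le2W$, the product $W_{i,l}^t\pi^{t-l}$ has $L^2$ norm at most $Ce^{-l/(8\tau)}\Pi_{t-l}$. Use (11), Minkowski's inequality in $l$, and Young's convolution inequality in $t$. With (19), they bound the $[\cdot]_2$ norm of the second term by

$$CL\alpha U\sum_{l\ge1}e^{-l/(8\tau)}\le CL\tau\alpha U. \qquad∎$$

### D. Proof of Lemma V.3: momentum error

It remains to bound the last term of (10). Let $\ell_i^t$ be client $i$'s moving average of the inputs $\nabla$ at the start of round $t$, minus $\nabla f(x^t)$. Then $\ell_i^0=-\nabla f(x^0)$, and $(\mathsf E\nabla-\nabla)_u=\beta_1^k\ell_i^t$ at $u=(t,i,k)$. With $h=1-\beta_1^K$,

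$$
\ell_i^{t+1}=(1-h\mathbf 1\{i\in\mathcal S^t\})\,\ell_i^t-\big(\nabla f(x^{t+1})-\nabla f(x^t)\big).
$$

The condition $\gamma\le1/\tau$ gives $Ka\le1$, so $h\ge1-e^{-Ka}\ge Ka/2$. The random factor above is independent of $\ell_i^t$, and its second moment is at most $1-sh\le(1-\gamma/4)^2$. Thus $\lambda_t=(\mathbb E\|\ell_i^t\|_*^2)^{1/2}$ satisfies

$$\lambda_{t+1}\le(1-\gamma/4)\lambda_t+L\Pi_t,\qquad \lambda_0\le\sqrt{2L\Delta}.$$

Unroll this recursion and use Young's convolution inequality, (11), and (19):

$$
[\mathsf E\nabla-\nabla]_2\le2\sqrt{\frac{2L\Delta}{\gamma T}}+\frac{4L\alpha U}\gamma .
$$

Now apply the triangle inequality to (10). Lemma B.1 bounds $\mathsf E\iota$, and Lemma B.2 bounds $\mathsf E\delta$. Since $\tau\le1/\gamma$ and $[\cdot]_1\le[\cdot]_2$, the lemma follows. ∎

### E. Proof of Lemma B.3: weighted descent

We have $\|d_u\|_2\le\|m_u\|_2/\epsilon$, the gradients are Lipschitz, and the noise has finite variance. Induction over the finitely many steps shows that $U<\infty$.

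Expand $\langle m_u-\nabla_u,D_u(m_u-\nabla_u)\rangle$ and use $\epsilon D_u^2\preceq D_u\preceq\epsilon^{-1}I$. As in [18] and [1], this gives

$$
2\langle\nabla_u,d_u\rangle\ge\langle\nabla_u,D_u\nabla_u\rangle+\epsilon\|d_u\|_2^2-\epsilon^{-1}\|m_u-\nabla_u\|_2^2 .
$$

Because $L\alpha\le\epsilon/4$, inequality (13) becomes

$$
f(x^{t+1})\le f(x^t)-\frac\alpha{2SK}\sum_{u\text{ in round }t}\Big(\langle\nabla_u,D_u\nabla_u\rangle+\frac{3\epsilon}4\|d_u\|_2^2-\frac{\|m_u-\nabla_u\|_2^2}\epsilon\Big). \tag{20}
$$

Sum over rounds, take expectations, and multiply by $2\epsilon/(\alpha T)$:

$$
\epsilon Q+\tfrac34\epsilon^2U^2\le2\rho_T^2/c_0+[m-\nabla]_2^2 .
$$

Since $C_0L\alpha/\gamma=\epsilon/4$, inequality (14) gives $[m-\nabla]_2^2\le C\mathcal E_T^2+\epsilon^2U^2/8$. Substituting and subtracting the last term bounds $\epsilon Q$ and $\epsilon^2U^2$ by $C\mathcal E_T^2$. The same bound for $[m-\nabla]_2^2$ follows. Lemmas B.1 and B.2 then give the bounds on $\iota$ and $\delta$.

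Finally, drop the first two terms of the sum in (20). On every outcome,

$$
\max_{t<T}f(x^t)-\inf f\le\Delta+\frac\alpha{2\epsilon SK}\sum_u\|m_u-\nabla_u\|_2^2 .
$$

Multiply by $2L$ and take expectations. Since $L\Delta=\gamma T\rho_T^2$, we obtain $\mathbb E\max_{t<T}\|\nabla f(x^t)\|_2^2\le C\gamma T\mathcal E_T^2$. ∎
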